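# Limits of Short-Window Data-driven Control Under False Data Injection

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online data-driven controller can counter switched false data injection (FDI) attacks on actuators by recomputing its input from the last $L$ input-state samples. The scheme of Liu et al. (2023) uses $L=1$ and covers sufficiently weak attacks. This paper asks how much attack power any time-invariant controller can tolerate under slow switching, if it remembers only its window and computes its gain with accuracy $\eta$. Consider a controllable plant with $n>L$ states, independent inputs, and a fixed small positive level of state-proportional actuator disturbance. It is shown that the largest tolerable power has exact order $\eta^{-L/(n-L)}$ as $\eta\to0$. It is infinite if $\eta=0$, or if $L\ge n$ and $\eta$ is small. Without disturbance, it remains finite whenever $\eta>0$ and $L<n$, and two-sided bounds with absolute constants are given for identity input matrices and $L\le n/16$. Finally, for worst-case initial data, the semi-definite program (SDP) of Liu et al. is infeasible as soon as the corresponding offline design is.

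## 1 Introduction

*Background and motivation:* An attacker who adds a linear function of the state to the actuator signal turns a known plant into an unknown switched one. Old samples may then describe a mode that is no longer active, which makes short data windows attractive. Liu et al. (2023) keep a single sample. They intersect the systems explaining it with a ball built from offline data and redesign the gain at every step, with the aim of handling attacks too strong for an offline design. Their guarantees require the attack power to lie below an unspecified threshold. We ask how large this threshold can be, both for their scheme and for any controller with the same information.

*Literature review:* Rotulo et al. (2022) stabilize unknown switched systems, whose input matrices may also switch, using a persistently exciting window. Eising et al. (2023) use data collected beforehand from every mode. These works give sufficient conditions.

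On the negative side, certifying a stabilizing gain from data alone requires state samples of full rank (van Waarde et al., 2020); see also Werner and Peherstorfer (2022). This does not exclude a controller that stabilizes by continually changing an uncertified gain. Chen and Hazan (2021) prove that learning to control can require an exponentially large transient, which does not prevent eventual convergence. Li et al. (2025) quantify how much a fixed data-driven gain may be perturbed. We know of no earlier result relating window length, gain accuracy, and the largest uncertainty that can be overcome in closed loop.

*Contributions:* For time-invariant window controllers and sufficiently slow switching, we prove the following.

- **c1)** The SDP of Liu et al. cannot be feasible for all initial data unless the whole offline ball is already quadratically stabilizable (Theorem 3.1).
- **c2)** For every controllable plant with independent inputs and a fixed small positive disturbance level, the largest tolerable power has order $\eta^{-L/(n-L)}$ when $1\le L<n$. With exact computation, one sample suffices against any prescribed power. At a fixed small accuracy $\eta>0$, this takes exactly $n$ samples, with or without the disturbance (Theorem 3.2).
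- **c3)** For $B=I$ and no disturbance, the largest tolerable power is at most $1+o(1)$ when $L\ln(1/\eta)=o(n)$ and $\eta\le1/2$. A static gain already tolerates any power below $1-\eta$ (Theorem 3.3).

The exponent in c2) has a simple origin. The window reveals the attack matrix in $L$ directions, and the other $n-L$ directions must be stored in the low-order digits of $L$ inputs.

Several ingredients are borrowed. Signalling through a control action goes back to Witsenhausen (1968), and our embedding is the quantization index modulation of Chen and Wornell (2001). Wolleswinkel and Ferrari (2026) use low-order bits in control loops for authentication. Searching through candidate gains follows Fu and Barmish (1986). The growth estimate behind c3) adapts the rotation-invariance argument of Chen and Hazan (2021).

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_\infty$ the maximum norm, $e_k$ the $k$-th unit vector, and $B^\dagger$ the left pseudo-inverse. A prime denotes transposition, and $x_{[a,b]}=(x(a),\dots,x(b))$. A ball of radius $R$ in a $k$-dimensional normed space contains at most $(1+2R/\gamma)^k$ points at mutual distance at least $\gamma$. Hence it has a $\gamma$-net of at most that size.

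## 2 Preliminaries and Problem Formulation

### 2.1 Attacked System

Consider
$$x(t+1)=Ax(t)+B\big(u(t)+F_{\sigma(t)}x(t)+d(t)\big),\qquad \|d(t)\|\le\epsilon\|x(t)\|, \tag{1}$$
with $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^m$. The term $F_{\sigma(t)}x(t)$ is the injected false data, and $d(t)$ is an actuator disturbance. The model of Liu et al. has $\epsilon=0$.

**Assumption 2.1 (Healthy system).** The pair $(A,B)$ is controllable and $B$ has full column rank. Both matrices are determined by clean offline data.

**Assumption 2.2 (FDI attack).** The finitely many unknown matrices $F_j$ satisfy $\|F_j\|\le\phi$ for a known power $\phi$. The unknown signal $\sigma$ switches $N_\sigma(t_1,t_2)\le\upsilon+(t_2-t_1)/\tau$ times on any interval $[t_1,t_2)$.

Both assumptions hold throughout. Our impossibility results use only constant attacks, which are admissible for every $\tau$.

### 2.2 Window Controllers

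**Definition 2.1.** For $L\ge1$, an *$L$-window controller* is a Borel map $\kappa$, independent of time, acting on $\mathcal W(t)=(x_{[t-L,t]},u_{[t-L,t-1]})$. Implemented with accuracy $\eta\ge0$, it produces
$$u(t)=\kappa(\mathcal W(t))+\xi(t),\qquad \|\xi(t)\|\le\eta\|x(t)\|,\qquad t\ge L. \tag{2}$$
The initial data $x(0),u_{[0,L-1]}$ are arbitrary.

A gain error of norm at most $\eta$, such as that of an SDP solver, has the form (2). The window stores the input as computed, including $\xi$, and all stored values are otherwise exact. No continuity or growth condition is imposed on $\kappa$. The scheme of Liu et al., with any Borel selection of SDP solutions, is a $1$-window controller.

**Definition 2.2.** The controller *tolerates* $\phi$ if there is a $\tau$ with the following property. For every $\{F_j\}$ and $\upsilon$ in Assumption 2.2, there are $C>0$ and $\rho\in(0,1)$ such that all trajectories of (1)–(2) satisfy
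$$\|x(t)\|\le C\rho^t\max_{k\le L}\|x(k)\|.$$
Let $\phi_L^*(\eta,\epsilon)$ be the supremum of the powers tolerated by some $L$-window controller.

**Problem 1.** Determine $\phi_L^*(\eta,\epsilon)$.

### 2.3 System Remodeling

Fix a nonzero $g\in\mathbb R^m$. By the lemma of Heymann (1968), $(A+BK,Bg)$ is controllable for some $K$. Single-input pole placement then gives $K_0$ such that $A_0=A+BK_0$ is nilpotent with cyclic vector $Bg$.

Substituting $u=K_0x+\tilde u$ preserves the class of window controllers and the error $\xi$. Passing to the basis $(2A_0)^{k-1}Bg$, $k=1,\dots,n$, changes $\phi,\eta,\epsilon$ by factors depending only on the plant. When constants may depend on $(A,B)$, we can therefore assume
$$Ae_k=\tfrac12e_{k+1}\ \ (k<n),\qquad Ae_n=0,\qquad Bg=e_1. \tag{3}$$
This form is used only in Sections 3.2 and 3.3.

## 3 Window Control Against FDI

### 3.1 Feasibility Range of the One-Sample SDP

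Let $\epsilon=0$, $Z=[A\ B]$ and $\mathcal B^\delta=\{Z+\Delta:\|\Delta\|\le\delta\}$. Let $\mathcal E_t$ contain the matrices $[\tilde A\ \tilde B]$ with $x(t)=\tilde Ax(t-1)+\tilde Bu(t-1)$. A set of systems is *quadratically stabilizable* if some $P\succ0$ and $K$ satisfy $(\tilde A+\tilde BK)P(\tilde A+\tilde BK)'\prec P$ for all its members.

When feasible, the control SDP of Liu et al. certifies this property for an ellipsoid containing $\mathcal E_t\cap\mathcal B^\delta$. Let $\delta_{\rm off}$ be the supremum of the radii for which $\mathcal B^\delta$ itself has the property.

**Theorem 3.1.** *There is a nonzero initial pair $(x(0),u(0))$ such that, if no attack acts at time $0$, the set $\mathcal E_1\cap\mathcal B^\delta$ is not quadratically stabilizable for any $\delta\ge\delta_{\rm off}$.*

**Proof.** Petersen's lemma (Petersen, 1987; Bisoffi et al., 2022) states that $M+E\Upsilon H+H'\Upsilon'E'\succ0$ for all $\|\Upsilon\|\le1$ if and only if $M-\lambda EE'-\lambda^{-1}H'H\succ0$ for some $\lambda>0$.

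Let $\Pi$ be an orthogonal projector, and write $S=[P\ Y']'$ with $P$ symmetric and $Y=KP$. Apply the lemma after a Schur complement, and absorb $\lambda$ into $S$. It follows that $\{Z+\Delta\Pi:\|\Delta\|\le\delta\}$ is quadratically stabilizable exactly when $\mathcal M_\Pi(S,\delta^2)\succ0$ for some $S$, where
$$\mathcal M_\Pi(S,s)=\begin{bmatrix}P-sI&ZS\\ S'Z'&P-S'\Pi S\end{bmatrix}.$$
This matrix function is concave in $(S,s)$.

The set $\{(S,s):s\ge0,\ \mathcal M_I(S,s)\succeq0\}$ is compact, because $P\succeq P^2+Y'Y$ on it. Let $(S_0,s_0)$ maximize $s$ there. Stabilizability of $(A,B)$ gives a strictly feasible point at $s=0$. By concavity, every $s<s_0$ is strictly feasible, so $s_0=\delta_{\rm off}^2$.

Since $S_0$ has $n+m$ rows and $n$ columns, there is a unit vector $w$ with $w'S_0=0$. Take $(x(0),u(0))=w$ and $\Pi=I-ww'$. Then $\mathcal E_1\cap\mathcal B^\delta=\{Z+\Delta\Pi:\|\Delta\|\le\delta\}$.

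If this set were quadratically stabilizable for some $\delta\ge\delta_{\rm off}$, some $S_1$ would satisfy $\mathcal M_\Pi(S_1,s_0)\succ0$. For $S_a=(1-a)S_0+aS_1$, concavity gives
$$\mathcal M_I(S_a,s_0)=\mathcal M_\Pi(S_a,s_0)-a^2\,{\rm diag}(0,S_1'ww'S_1)\succeq a\mathcal M_\Pi(S_1,s_0)-a^2\|S_1\|^2I.$$
The right-hand side is positive definite for small $a>0$. Thus $s_0$ could be increased, a contradiction. ∎

The feasibility theorem of Liu et al. allows arbitrary initial data, so its threshold $\bar\delta$ is at most $\delta_{\rm off}$. Their SDP may still be feasible at larger radii along particular trajectories. We show next that the same information can be used far more effectively.

### 3.2 Data-driven Control Strategy

Assume (3), $1\le L\le n$, $\phi\ge1$ and $\eta>0$. The controller keeps the window well conditioned, reads $L$ directions of the attack matrix from it, and stores a guess for the rest in its own inputs.

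*Reference motion.* For $x\ne0$, let $k(x)$ be the first index maximizing $|x_i|$. Put $\langle x\rangle=x_{k(x)}$ and $\bar x=x/\langle x\rangle$, so that $\|\bar x\|\le\sqrt n$. For $\alpha\in(0,1/n)$, define the disjoint cones
$$\mathcal C_k=\{x\ne0:\ |x_i|\le i\alpha|x_k|\ \text{ for all } i\ne k\},\qquad k=1,\dots,n,$$
with cone indices read modulo $n$. Let $v^\circ(x)=x_ng/2$ if $k(x)=n$, and $v^\circ(x)=0$ otherwise. This input moves the healthy state cyclically through the cones.

*Completing the data.* Let $V\in\mathbb R^{n\times(n-L)}$ have entries $V_{ij}=i^{j-1}$. Any $n-L$ of its rows form an invertible Vandermonde matrix. Hence its columns and any $L$ distinct unit vectors form a basis.

By continuity, we can fix $\alpha$ and $\mu\ge1$ such that
$$\Omega(t)=[\bar x(t-L)\ \cdots\ \bar x(t-1)\ \ V]$$
satisfies $\|\Omega(t)^{-1}\|\le\mu$ whenever these $L$ states lie in consecutive cones. Then fix $\gamma\in(0,1]$ so small that, with $\gamma'=(2\mu(n+1)+1)\gamma$,
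$$\|B\|\big(\sqrt n(\gamma'+2\gamma)+\gamma\big)\le\alpha/4. \tag{4}$$
None of these constants depends on $\phi$, $\eta$ or $\epsilon$.

Let $G_1,\dots,G_p$ be a $\gamma$-net of $\{G\in\mathbb R^{m\times n}:\|G\|\le\phi\}$. Let $H_1,\dots,H_q$ be a $\gamma$-net of $\{H\in\mathbb R^{m\times(n-L)}:\|H\|\le\phi\|V\|\}$, with
$$q\le(1+2\phi\|V\|/\gamma)^{m(n-L)}. \tag{5}$$
Indices are read modulo $p$ and $q$. If $L=n$, then $V$ and $H_1$ are empty and $q=1$.

Each sample reveals
$$y(t)=B^\dagger\big(x(t+1)-Ax(t)\big)-u(t)=F_{\sigma(t)}x(t)+d(t).$$
With $\bar y(t)=y(t)/\langle x(t)\rangle$, define the estimates
$$\hat F_j(t)=[\bar y(t-L)\ \cdots\ \bar y(t-1)\ \ H_j]\,\Omega(t)^{-1}. \tag{6}$$
On admissible trajectories, these are uniformly bounded whenever the $L$ states lie in consecutive cones.

*Writing into the input.* Let $h=3\sqrt n\,\eta$. Every command has the form $\langle x(t)\rangle hz$ with $z\in\mathbb Z^m$. Since $\|\xi(t)\|\le|\langle x(t)\rangle|h/3$, rounding $u(t)/(\langle x(t)\rangle h)$ recovers $z$ exactly.

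Write $j-1$ with $L$ digits in base $\lceil q^{1/L}\rceil$. Let the *label* $\ell_k(j)$ be the pair formed by $k$ and the $k$-th digit. The $L$ labels of $j$, in any order, determine $j$. Identify all possible labels with distinct cosets of $Q\mathbb Z^m$ in $\mathbb Z^m$, where
$$Q=\big\lceil(L\lceil q^{1/L}\rceil)^{1/m}\big\rceil.$$
There are two kinds of command.

- ${\rm track}(G,\ell)$ uses the point $z$ of the coset $\ell$ nearest to $(v^\circ(\bar x)-G\bar x)/h$, where $x=x(t)$. Since $G$ will be some $G_i$ or an estimate (6), these points are uniformly bounded.
- ${\rm kick}(i,j)$ uses a fixed point $z_{ij}\in\mathbb Z^m$. These points are distinct, longer than all tracking points, and within distance $\sqrt m$ of the ray through $g$. Since $Bg=e_1$, we can take them so long that every kick sends the state into $\mathcal C_1$.

Ties are broken by a fixed rule.

> **Algorithm 1.** If $x(t)=0$, command $0$. Otherwise, decode the inputs in the window that belong to nonzero states, and apply the first rule whose premise holds.
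>
> 1) *The window contains a kick, the latest being ${\rm kick}(i,j)$ at time $t-k$.* If $x(t)\in\mathcal C_k$, apply ${\rm track}(G_i,\ell_k(j))$. Otherwise apply ${\rm kick}(i+1,j)$.
>
> 2) *The states $x(t-L),\dots,x(t-1)$ lie in $\mathcal C_{k-L},\dots,\mathcal C_{k-1}$, and the inputs carry the $L$ labels of some $j$.* If $x(t)\in\mathcal C_k$ and $\|x(t)\|_\infty\le\frac34\|x(t-1)\|_\infty$, apply ${\rm track}(\hat F_j(t),\ell)$, where $\ell$ is the label of $u(t-L)$. Otherwise apply ${\rm kick}(i,j+1)$, where $G_i$ is the net point nearest to $\hat F_{j+1}(t)$.
>
> 3) *In all other cases,* apply ${\rm kick}(1,1)$.

The command equals $K(t)x(t)$ with $K(t)=hz\,e_{k(x(t))}'$. This gain is unchanged when the window is multiplied by a nonzero scalar. For $L=1$ it is therefore a function of $\mathcal E_t$ alone, as in Liu et al.

### 3.3 Theoretical Guarantees

**Theorem 3.2.** *There are constants $\eta_0\in(0,1]$ and $C>0$, depending only on $(A,B)$, such that the following statements hold for all $\epsilon,\eta\in[0,\eta_0]$.*

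- **s1)** *If $1\le L<n$ and $\eta>0$, then*
$$\Big(\frac{\eta_0}{\eta}\Big)^{\frac{L}{n-L}}\le\phi_L^*(\eta,\epsilon)\le\frac{C}{\max\{\epsilon,\eta\}^{12n^2}}\Big(\frac1\eta\Big)^{\frac{L}{n-L}}. \tag{7}$$
*In particular, for fixed $\epsilon>0$, $\phi_L^*(\eta,\epsilon)=\Theta(\eta^{-L/(n-L)})$ as $\eta\to0$.*
- **s2)** *If $L\ge n$ or $\eta=0$, then $\phi_L^*(\eta,\epsilon)=\infty$.*

**Proof.** We first analyze Algorithm 1 and then bound all controllers.

*i) Proof of the left inequality in (7) and of s2).*

By (5), $Q\le C_1\phi^{(n-L)/L}$ with $C_1$ depending only on the plant. We can thus choose $\eta_0$, for all $L\le n$ at once, so that
$$\epsilon\le\eta_0,\qquad \eta\,\phi^{(n-L)/L}\le\eta_0 \tag{8}$$
imply $\epsilon,\eta\le\gamma$ and $\sqrt m\,Qh\le\gamma$. We show that Algorithm 1 tolerates $\phi$ under (8).

**Step 1: accurate gains contract.** Call $G$ *accurate* if $\|G-F_{\sigma(t)}\|\le\gamma'$. We claim that tracking with an accurate $G$ from $x(t)\in\mathcal C_k$ gives
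$$x(t+1)\in\mathcal C_{k+1},\qquad \|x(t+1)\|_\infty\le\tfrac34\|x(t)\|_\infty. \tag{9}$$

Normalize $x=x(t)$ so that $x_k=1$. Then $x(t+1)=Ax+Bv^\circ(x)+Be$, where $e$ collects the gain mismatch, $\xi$, $d$ and the rounding to the coset. We have $\|e\|\le\sqrt n(\gamma'+2\gamma)+\gamma$, so $\|Be\|_\infty\le\alpha/4$ by (4).

Coordinate $k+1$ (modulo $n$) of $Ax+Bv^\circ(x)$ equals $1/2$. Every other coordinate $i$ has modulus at most $(i-1)\alpha/2$. Hence $|x_{k+1}(t+1)-\frac12|\le\frac\alpha4$. For the other coordinates, $i\alpha\le1$ yields
$$|x_i(t+1)|\le(2i-1)\tfrac\alpha4\le i\alpha\big(\tfrac12-\tfrac\alpha4\big).$$
This proves (9).

**Step 2: counting kicks.** Consider a time interval, starting at or after $L$, on which the attack matrix is a constant $F$. A zero state stays zero, so assume the state is nonzero. Choose $i^*,j^*$ with $\|G_{i^*}-F\|\le\gamma$ and $\|H_{j^*}-FV\|\le\gamma$. If rule 2 applies and all samples in the window come from this interval, (6) gives
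$$\|\hat F_{j^*}(t)-F\|\le\mu(n\epsilon+\gamma)\le\mu(n+1)\gamma. \tag{10}$$
Thus both $\hat F_{j^*}(t)$ and its nearest net point are accurate.

After ${\rm kick}(i,j)$, rule 1 applies for up to $L$ steps. If it issues no kick, the premise of rule 2 then holds with the same $j$. That premise persists during tracking, because each new input copies the label that leaves the window. The next kick is therefore either *early*, issued by rule 1, or *late*, issued by rule 2.

An early kick increments $i$ and preserves $j$. By (9), a kick with first index $i^*$ is never followed by an early kick. So at most $p-1$ early kicks occur in a row.

A late kick increments $j$. If it produces $j^*$, all gains used afterwards are accurate by (10), and (9) shows that no further kick occurs. So the first kick of the interval is followed by at most $q$ late kicks, and the interval contains at most $p(q+1)$ kicks.

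**Step 3: switching.** Exclude the first $L$ times of the interval, the kick times, and the $L$ times after each kick. At every remaining time the controller tracks by rule 2, so the preceding step contracted by $3/4$. Hence at most $D=(L+1)(p(q+1)+1)$ steps of the interval fail to contract by $3/4$.

The gains are bounded, so every step expands $\|x\|_\infty$ by at most some $\Lambda\ge1$. Therefore
$$\|x(t)\|_\infty\le(4\Lambda/3)^{D(N_\sigma(L,t)+1)}(3/4)^{t-L}\|x(L)\|_\infty .$$
This decays exponentially if $\tau>D\ln(4\Lambda/3)/\ln(4/3)$.

Solving (8) for $\phi$ gives the left inequality in (7). For $L=n$, condition (8) does not involve $\phi$, and a longer window can ignore its oldest samples. For $\eta=0$, design the controller for a positive accuracy satisfying (8). This proves s2).

*ii) Proof of the right inequality in (7).*

Fix any $L$-window controller $\kappa$. We find a constant attack $F$ and admissible errors for which $\|x(t)\|\ge1$ infinitely often. Below, $c$ and $C$ denote positive constants depending only on the plant.

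Let $\omega=\max\{\epsilon,\eta\}$ and $v=u+Fx+d$, so that $x(t+1)=Ax(t)+Bv(t)$. If $\epsilon\ge\eta$, we steer $v$ through $d$, and set $\xi=0$ unless stated otherwise. If $\epsilon<\eta$, we steer $v$ through $\xi$ and set $d=0$. In both cases, $v(t)$ can be placed anywhere in a ball of radius $\omega\|x(t)\|$.

**Step 1: preventing collapse.** Let $b$ be the smaller of $1$ and the least singular value of $B$. Then $\|Ax+Bv\|\ge b\|v+B^\dagger Ax\|$. Move the center of the available ball by $\frac34\omega\|x(t)\|$ away from $-B^\dagger Ax(t)$. This gives a sub-ball of radius $\omega\|x(t)\|/4$ on which
$$\|x(t+1)\|\ge\lambda\|x(t)\|,\qquad \lambda=b\omega/2 .$$
We always choose $v(t)$ in this sub-ball.

Start from initial data with $\|x(L)\|\ge1$. An *episode* begins at a time $t_0$ when the norm falls below $1$, and ends when the norm is at least $1$ again. It *survives* if $\|x(t)\|<1$ for $t_0\le t\le t_0+2n$. It suffices to find $F$ for which no episode survives.

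**Step 2: rounding.** Consider the first $2n$ steps of an episode, and put $s=t_0+n$. During these steps $\|x(t)\|\ge\lambda^{2n}$. Set
$$h_0=\frac{\omega\lambda^{2n}}{2(n+1)\sqrt m}=c\,\omega^{2n+1}.$$
The sub-ball then contains a product of $m$ sets, each consisting of $n+1$ consecutive points of $h_0\mathbb Z$. We choose $v(t)$ from this product.

If $\epsilon\ge\eta$, then for $s\le t<s+L$ we first use $\xi(t)$ to place $u(t)+Fx(t)$ in $h_1\mathbb Z^m$, where $h_1=h_0/\lceil\omega/\eta\rceil$. This is admissible because $\sqrt m\,h_1\le\eta\lambda^{2n}$. In both cases, $d(t)\in h_1\mathbb Z^m$ at these $L$ times, and $h_1\ge h_0\eta/2$.

In a surviving episode, $\|v(t)\|\le2/b$ and $\|d(t)\|\le1$. Its *record* $(v_{[t_0,s+n-1]},d_{[s,s+L-1]})$ therefore lies in a set, independent of $F$ and $t_0$, of size at most
$$C\,h_0^{-2nm}(h_0\eta)^{-mL}. \tag{11}$$

**Step 3: forcing independent states.** Since $A^n=0$, we have $x(s+j)=\sum_{i=1}^nA^{i-1}Bv(s+j-i)$. Thus $X=[x(s)\ \cdots\ x(s+n-1)]$ is determined by the record.

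List the coordinates of $v_{[t_0,s+n-1]}$ chronologically as $z_1,\dots,z_{2nm}$. Then $\det X$ is a homogeneous polynomial of degree $n$ in these variables. It is nonzero, as is seen by taking $v(s-1)=g$ and all other inputs zero.

Put $P_{2nm}=\det X$. Recursively, let $a_i$ be the degree of $P_i$ in $z_i$, and let $P_{i-1}$ be its leading coefficient. Then $P_0$ is a nonzero constant and $\sum a_i=n$.

The $a_i$-th finite difference of $P_i$ in $z_i$, with step $h_0$, equals $a_i!\,h_0^{a_i}P_{i-1}$. Hence one of any $n+1$ consecutive grid values of $z_i$ gives $|P_i|\ge(h_0/2)^{a_i}|P_{i-1}|$. Choosing the coordinates in this way, one at a time, ensures
$$|\det X|\ge c\,h_0^n. \tag{12}$$

**Step 4: comparing volumes.** Fix a record satisfying (12). Suppose it arises in a surviving episode under some $F$ with $\|F\|\le\phi$, and let $y_j=Fx(s+j)$. For $j<L$ we have $\|y_j\|\le\phi$.

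The input $u(s+j)$ is given by

- $v(s+j)-d(s+j)-y_j$, if $j<L$;
- $\kappa(\mathcal W(s+j))$, if $j\ge L$ and $\epsilon\ge\eta$;
- $v(s+j)-y_j$, if $j\ge L$ and $\epsilon<\eta$.

By induction, for $L\le j<n$, the window $\mathcal W(s+j)$ is a Borel function of $y_0,\dots,y_{j-1}$. This function depends on the record but not on $s$, because $\kappa$ is time-invariant. Moreover,
$$\|y_j-v(s+j)+\kappa(\mathcal W(s+j))\|\le1,\qquad L\le j<n.$$

By Fubini's theorem, the possible values of $FX=[y_0\ \cdots\ y_{n-1}]$ lie in a set of volume at most $C\phi^{mL}$. The map $F\mapsto FX$ has Jacobian $|\det X|^m$. Combining this with (11) and (12), all $F$ that admit a surviving episode lie in a set of volume at most
$$C\,\phi^{mL}h_0^{-m(3n+L)}\eta^{-mL}.$$

The ball $\|F\|\le\phi$ has volume $c\,\phi^{mn}$. Since $(2n+1)(3n+L)\le12n^2$, it contains an $F$ with no surviving episode whenever $\phi^{n-L}>C\omega^{-12n^2}\eta^{-L}$. This proves (7). ∎

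**Remark 3.1 (Scope).** The upper bound concerns controllers with neither a clock nor additional memory. A clock is a real resource: time-varying nonlinear feedback can simultaneously stabilize finite families of linear systems (Ho-Mock-Qai, 1996). Algorithm 1 is discontinuous, uses large inputs, and needs a long dwell-time. Its purpose is to show that the exponent in (7) is attained.

### 3.4 Large Disturbance-Free Systems

For $\epsilon=0$, the upper bound in (7) is finite but weak. For $B=I$, a different argument gives bounds with absolute constants.

**Theorem 3.3.** *Let $B=I_n$, let $A$ be arbitrary, and let $0<\eta\le1/2$ and $1\le L\le n/16$. Put $\theta=L\ln(1/\eta)/n$. Then, for an absolute constant $C$,*
$$\theta-C\le\ln\phi_L^*(\eta,0)\le C(\theta+\sqrt\theta). \tag{13}$$

**Proof.** Absorbing $Ax$ into the input gives $x(t+1)=u(t)+F_{\sigma(t)}x(t)$.

*i) Proof of the right inequality.*

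Fix $\kappa$. We again find a constant attack under which the norm returns to at least $1$ infinitely often, starting from $\|x(L)\|\ge1$.

**Step 1: rounding.** Put $\lambda=\eta/2$. For $r>0$, fix a maximal $r$-separated set $\mathcal N_r\subset\mathbb R^n$. Let $a=\min\{\|x(t)\|,1\}>0$, and let $\mathcal V$ be a proper subspace. Shift the nominal next state by $3\eta a/4$ away from $\mathcal V$, and round it to $\mathcal N_{\eta a/4}$. The resulting error is admissible, and
$$x(t+1)\in\mathcal N_{\eta a/4},\qquad {\rm dist}(x(t+1),\mathcal V)\ge\lambda a.$$

While $\|x(t)\|\ge1$, use this move with $\mathcal V=\{0\}$. When the norm falls below $1$, an episode begins, with states $x_0,x_1,\dots$. Write $\mathcal V_j={\rm span}(x_0,\dots,x_{j-1})$. Produce $x_j$, $1\le j\le L$, by the move with $\mathcal V=\mathcal V_j$. Afterwards set $\xi=0$. The episode ends as soon as the norm is at least $1$.

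Call $(x_0,\dots,x_L)$ a *path* if it obeys these net and distance constraints and all its norms are below $1$. Given $a$, at most $(9\cdot2^k)^n$ net points $y$ have $2^k\lambda a\le\|y\|<2^{k+1}\lambda a$. Summing over $k\ge0$, the possible successors satisfy
$$\sum_y(\lambda a/\|y\|)^{n+1}\le2\cdot9^n.$$
Along a path, these weights multiply to $(\lambda^{L+1}/\|x_L\|)^{n+1}\ge\lambda^{(L+1)(n+1)}$. Hence the number of paths is at most
$$(9/\lambda)^{(n+1)(L+1)}. \tag{14}$$

**Step 2: growth from a fixed path.** Let $F=\phi U$, where $U$ is Haar distributed on the orthogonal group. Fix a path and set $u_j=x_{j+1}-Fx_j$ for $j<L$. Run the controller from this window with $\xi=0$ for $J$ steps, where $1\le J\le n/16$. Put $r_j={\rm dist}(x_j,\mathcal V_j)$, so that $r_L\ge\lambda^{L+1}$.

For $L\le j<L+J$, condition on $Ux_0,\dots,Ux_{j-1}$. These determine $x_0,\dots,x_j$ and $u_j$. By invariance of Haar measure and induction on $j$, $U$ is conditionally uniform among the orthogonal matrices with the revealed restriction to $\mathcal V_j$. Therefore
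$$x_{j+1}=w_j+\phi r_j\zeta,$$
where $w_j$ is determined and $\zeta$ is uniform on the unit sphere of the $(n-j)$-dimensional space $(U\mathcal V_j)^\perp$.

Let $\Pi$ project onto $(U\mathcal V_j)^\perp\cap\mathcal V_{j+1}^\perp$. This space has dimension $k\ge n-2j-1\ge3n/4$, and $r_{j+1}\ge\|\Pi x_{j+1}\|$.

Put $\beta=2\lfloor n/4\rfloor\in[n/4,n/2]$. Since $\beta\le k-2$, the function $\|y\|^{-\beta}$ is superharmonic on $\mathbb R^k$. For a rotation-invariant random vector $Y$, averaging over rotations of a fixed vector $w$ therefore gives $\mathbb E\|w+Y\|^{-\beta}\le\mathbb E\|Y\|^{-\beta}$.

Also, $\|\Pi\zeta\|^2$ has the beta distribution with parameters $k/2$ and $(n-j-k)/2$, or equals $1$ if $k=n-j$. Conditionally, it follows that
$$\mathbb E\Big(\frac{r_{j+1}}{\phi r_j}\Big)^{-\beta}\le\mathbb E\|\Pi\zeta\|^{-\beta}=\prod_{i=1}^{\beta/2}\frac{n-j-2i}{k-2i}\le\Big(1+\frac{4(L+J)}n\Big)^{\beta/2}\le e^{2\beta(L+J)/n}.$$
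In particular, $r_{j+1}>0$ almost surely, so the induction continues. Iteration and Markov's inequality yield
$$\mathbb P(r_{L+J}<1)\le\big(\lambda^{L+1}\phi^Je^{-2J(L+J)/n}\big)^{-\beta}. \tag{15}$$

**Step 3: one attack for all paths.** We have $(n+1)/\beta\le5$, $\ln(9/\lambda)\le6\ln(1/\eta)$ and $L+1\le2L$. So the product of (14) and the right-hand side of (15) is below $1$ whenever
$$\ln\phi>\frac{2(L+J)}n+\frac{72n\theta}{J}. \tag{16}$$
Some $U$ then gives $\|x_{L+J}\|\ge r_{L+J}\ge1$ for every path. Under this attack every episode ends, and the state does not converge to zero.

Take $J=\lfloor n\min\{\sqrt\theta,1/16\}\rfloor$. Since $n\ge16$ and $\theta\ge(\ln2)/n$, we have $J\ge1$ and $J\ge\frac n2\min\{\sqrt\theta,1/16\}$. Together with $L/n\le\theta/\ln2$, this bounds the right-hand side of (16) by $C(\theta+\sqrt\theta)$.

*ii) Proof of the left inequality.*

Let $\phi=\frac19(160\eta)^{-L/n}$. It suffices to tolerate $\phi/2$. If $\phi<1$, the command $0$ does so. Assume $\phi\ge1$, so that $\eta\le1/160$.

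In every dimension there is a lattice whose covering radius is at most $3/2$ times its minimum distance (Rogers, 1950). Scale such a lattice $\mathcal L$ to minimum distance $3\eta$. A command $\|x\|z$ with $z\in\mathcal L$ can then be decoded exactly. For $Q=\lfloor1/(40\eta)\rfloor$, each of the $Q^n$ cosets of $Q\mathcal L$ in $\mathcal L$ has covering radius at most $1/8$.

Take a $\frac14$-net $G_1,\dots,G_p$ of the ball $\|G\|\le\phi$, with $p\le(9\phi)^{n^2}$. Since $Q\ge2(9\phi)^{n/L}$, we have $Q^n\ge L\lceil p^{1/L}\rceil$. So each index $j\le p$ can be represented by $L$ labels, as in Section 3.2.

Tracking with index $j$ now uses the point of the prescribed coset nearest to $-G_jx/\|x\|$. Kicks use $p$ distinct lattice points longer than all tracking points. The command at $x=0$ is $0$, and otherwise the rules are as follows.

1. If the latest kick in the window has index $j$ and age $k$, track with index $j$ and label $\ell_k(j)$.
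2. Otherwise, suppose the labels spell some $j$. If $\|x(t)\|\le\frac34\|x(t-1)\|$, track with index $j$ and the oldest label. If not, kick with index $j+1$ modulo $p$.
3. In all other cases, kick with index $1$.

If $\|G_j-F\|\le1/4$, tracking multiplies the norm by at most $\frac14+\frac18+\eta\le\frac34$. Hence an interval of constant attack contains at most $p$ kicks. The switching argument in part i) of the proof of Theorem 3.2 shows that $\phi$ is tolerated. ∎

**Remark 3.2 (Comparison with a static gain).** For $B=I$, the command $-Ax$ tolerates every $\phi<1-\eta$ without using past samples. By (13), $\phi_L^*(\eta,0)\to1$ whenever $\eta\to0$ and $L\ln(1/\eta)=o(n)$. Thus, even with noise-free data, a one-sample controller needs $\Omega(n)$ correct binary digits to tolerate any fixed power above $1$.

## 4 Examples

We evaluate Theorem 3.2 for the two plants used by Liu et al., under the actuator attacks (1) and a fixed small $\epsilon>0$. The two identical input columns of the power generator are merged into one. Both plants then satisfy Assumption 2.1, and $\phi_L^*$ behaves as follows as $\eta\to0$.

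| Plant | $L=1$ | $L=2$ | $L=3$ |
|---|---|---|---|
| Power generator ($n=2$) | $\Theta(\eta^{-1})$ | $\infty$ | $\infty$ |
| Aircraft engine ($n=3$) | $\Theta(\eta^{-1/2})$ | $\Theta(\eta^{-2})$ | $\infty$ |

More generally, for $n\ge2$, a one-sample controller facing a large power $\phi$ needs $(n-1)\log_2\phi+O(1)$ correct binary places in its gain, and this many suffice. The $O(1)$ term depends on the plant and on $\epsilon$.

## 5 Conclusions

For worst-case initial data, certifying a gain from one online sample gives no larger feasible radius than an offline design. A different controller with the same information withstands any prescribed power under slow switching, provided it computes accurately enough. Under a fixed small positive disturbance, the exact trade-off for time-invariant $L$-window controllers is $\phi_L^*=\Theta(\eta^{-L/(n-L)})$, and the restriction disappears at $L=n$. The exact exponent without disturbance and the shortest dwell-time compatible with these powers are not determined here.
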